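\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\first}{\mathbf{e}_1}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Error Bound for\\ Adaptive Importance Sampling with Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Control variates can be added to any adaptive importance sampler by a weighted least squares fit. Leluc, Portier, Zhuman and Segers (2022) bounded the error of the resulting quadrature rule with high probability. Their proof relies twice on Lieb's concavity theorem and needs several further estimates to handle empirical centering. We give a short proof that uses only Markov's inequality, scalar convexity and basic linear algebra. Centering is avoided by an exact formula for the error. Lieb's theorem is replaced by the inequality $\tr e^{-A-D} \le \tr[e^{-A}(I+D)^{-1}]$, which follows in a few lines from $1+t \le e^t$ and the min--max principle. Under the same assumptions, the proof gives a stronger theorem: the required sample size is linear rather than quadratic in the bound on the importance weights, a logarithm of the number of control variates disappears from the error bound, and all constants are smaller.
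\end{abstract}

\section{Introduction}

Adaptive importance sampling and control variates are two standard ways to make Monte Carlo integration more accurate. The first improves the distribution of the particles as the simulation proceeds. The second subtracts from the integrand a function whose integral is known. The main theorem of Leluc, Portier, Zhuman and Segers \cite{LPZS} shows that both gains are available together at a finite sample size. This note gives an elementary proof of that theorem.

\medskip\noindent\textbf{The sequential framework.}
The goal is to compute $\alpha = \int g(x) f(x)\,\diff x$ for a probability density $f$ on $\reals^d$. In \emph{adaptive importance sampling}, the particle $X_i$ is drawn from a density $q_{i-1}$ built from the earlier particles, and it receives the weight $w_i = f(X_i)/q_{i-1}(X_i)$. The particles are dependent, but their weighted sums are martingales once centered; see \cite{PD} for the asymptotic theory.

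\medskip\noindent\textbf{Control variates.}
Given functions $h_1,\ldots,h_m$ with mean zero under $f$, one can regress $g$ on them and estimate $\alpha$ by the intercept. For independent draws from $f$, limit theorems with growing $m$ are given in \cite{PS} and concentration inequalities in \cite{LPS}. A weighted version, with independent draws from an auxiliary density, is analyzed in \cite{MN}. The \emph{AISCV estimate} of \cite{LPZS} is the intercept of the regression weighted by the adaptive weights $w_i$.

\medskip\noindent\textbf{The existing proof.}
The only proof we know of the AISCV error bound is the original one. It controls five random sums, and then converts these bounds into bounds on an empirically centered Gram matrix and an empirically centered covariance vector. It has two probabilistic inputs: an inequality for vector martingales based on \cite{Jin}, and a martingale version of the matrix Chernoff bound in \cite{Tropp15}. Both are derived from Lieb's concavity theorem \cite{Lieb}. Quoting the matrix martingale inequalities of \cite{Tropp11} or \cite{Oliveira} would shorten the text, but these rest on Lieb's theorem and on the Golden--Thompson inequality, respectively.

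\medskip\noindent\textbf{Main result.}
Theorem~\ref{th:main} below contains Theorem~1 of \cite{LPZS}, including its numerical constants. The proof has three ingredients, each proved in full.
\begin{itemize}
\item[(a)] Treating the constant function as one more regressor gives an exact formula for the error (Proposition~\ref{prop:identity}). No empirical centering occurs, and there is no division by $\sum_i w_i$.
\item[(b)] The smallest eigenvalue of the Gram matrix is controlled through
\[
\tr e^{-A-D} \le \tr\bigl[e^{-A}(I+D)^{-1}\bigr],
\]
which we obtain by comparing eigenvalues one at a time (Lemmas~\ref{lem:trace} and~\ref{lem:eigen}).
\item[(c)] The remaining sums are vector martingales. They are controlled, with no dimensional factor, through the convexity of $t \mapsto \cosh\sqrt{t}$ (Lemma~\ref{lem:vector}).
\end{itemize}

\noindent\textbf{Origin of the ideas.}
The formula in (a) is a rearrangement of the decomposition of Migliorati and Nobile \cite[(3.7)--(3.9)]{MN}. They control the Gram matrix from both sides, whereas the form used here needs only a lower bound. In (b), the recursion on the trace exponential is due to Ahlswede and Winter \cite{AW}, and the resulting tail bound is known with better constants \cite{Tropp11}. The trace inequality itself is a consequence of the Golden--Thompson inequality. Our contribution there is its direct proof, which we have not seen elsewhere. It borrows the device of applying the min--max principle on a spectral subspace from work on Jensen-type eigenvalue inequalities, such as Bourin \cite{Bourin}. A different way to avoid the Lieb and Golden--Thompson theorems, based on exchangeable pairs, is developed in \cite{Mackey}. In (c), the hyperbolic cosine supermartingale is that of Pinelis \cite[Theorems~3.1 and~3.2]{Pinelis}. We only replace his differentiation argument by a convexity inequality.

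\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} defines the estimate and Section~\ref{sec:identity} gives the formula for its error. The theorem is stated in Section~\ref{sec:theory} and the method is discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:aux} proves the three lemmas, and Appendix~\ref{app:proofs} deduces the theorem.

\section{Preliminaries on the AISCV estimate}
\label{sec:prelim}

We keep the setting of \cite{LPZS}. Write $\E_f[\psi] = \int \psi(x) f(x)\,\diff x$, let $g \in L_2(f)$ and put $\alpha = \E_f[g]$. The Euclidean norm is denoted by $\|\cdot\|$. For symmetric matrices, $A \preceq A'$ means that $A' - A$ is positive semidefinite.

\medskip\noindent\textbf{Adaptive importance sampling.}
Let $\F_i = \sigma(X_1,\ldots,X_i)$, with $\F_0$ trivial. Given $\F_{i-1}$, the particle $X_i$ has density $q_{i-1}$, and $w_i = f(X_i)/q_{i-1}(X_i)$. The sequence $(q_i)_{i \ge 0}$ is called the policy. If $q_{i-1}$ is positive wherever $f$ is, then
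\begin{equation}
\label{eq:unbiased}
\E[w_i \psi(X_i) \mid \F_{i-1}] = \E_f[\psi] \qquad \text{for all } \psi \in L_1(f).
\end{equation}

\noindent\textbf{Control variates.}
Let $m \ge 1$ and let $h = (h_1,\ldots,h_m)^\top$ have components in $L_2(f)$, with $\E_f[h] = 0$ and with $G = \E_f[hh^\top]$ invertible. The optimal coefficient vector and the residual function are
\[
\beta^* = G^{-1}\E_f[hg], \qquad \varepsilon = g - \alpha - h^\top\beta^*.
\]
Particles at which $f$ vanishes have weight zero, so we may set $g$, $h$ and $\varepsilon$ to zero on $\{f = 0\}$. The AISCV estimate is $I_n^{\mathrm{(aiscv)}}(g) = \hat\alpha_n$, where
\begin{equation}
\label{eq:AISCV}
(\hat\alpha_n, \hat\beta_n) \in \argmin_{(a,b) \in \reals \times \reals^m} \sum_{i=1}^n w_i \bigl(g(X_i) - a - b^\top h(X_i)\bigr)^2 .
\end{equation}

\section{Combining the intercept with the control variates}
\label{sec:identity}

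\noindent\textbf{Augmented regressors.}
Put $\hbar = G^{-1/2}h$ and $\phi = (1, \hbar^\top)^\top$, and let $\first$ be the first coordinate vector of $\reals^{m+1}$. The definitions of $G$ and $\beta^*$ give
\begin{equation}
\label{eq:orth}
\E_f[\phi\phi^\top] = I, \qquad \E_f[\varepsilon\phi] = 0, \qquad \E_f[\phi] - \first = 0.
\end{equation}
With $\phi_i = \phi(X_i)$ and $\varepsilon_i = \varepsilon(X_i)$, the empirical versions of these three quantities are
\[
\Gamma = \frac1n \sum_{i=1}^n w_i \phi_i\phi_i^\top, \qquad
r = \frac1n \sum_{i=1}^n w_i \varepsilon_i \phi_i, \qquad
u = \frac1n \sum_{i=1}^n (w_i\phi_i - \first).
\]

\noindent\textbf{Error formula.}
The first coordinate of $r$, namely $r_1 = n^{-1}\sum_{i=1}^n w_i\varepsilon_i$, is the importance sampling average of the residual. It differs from the AISCV error by a term that is bilinear in the two small vectors $u$ and $r$.

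\begin{proposition}[Error formula]
\label{prop:identity}
If $\Gamma$ is invertible, then \eqref{eq:AISCV} has a unique solution, and
\[
\hat\alpha_n - \alpha = r_1 - u^\top \Gamma^{-1} r .
\]
\end{proposition}

\section{Theoretical guarantee for the AISCV estimate}
\label{sec:theory}

The three assumptions are those of \cite{LPZS}. The first one keeps the weights bounded.

\begin{assumption}[Dominated measures]
\label{as:dom}
For some constant $c \ge 1$, the inequalities $f \le c\, q_{i-1}$, $i = 1,\ldots,n$, hold on $\reals^d$.
\end{assumption}

Thus $0 \le w_i \le c$, and \eqref{eq:unbiased} applies. In \cite{LPZS} the condition is printed with $q_i$ in place of $q_{i-1}$, but it is used in the form above, for the densities that generate $X_1,\ldots,X_n$.

\begin{assumption}[Control variates]
\label{as:cv}
The functions $h_1,\ldots,h_m$ are bounded on $\{f > 0\}$, and $G$ is invertible.
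\end{assumption}

The maximal leverage $B = \sup_{x : f(x) > 0} \|\hbar(x)\|^2$ is then finite. Since $B \ge \E_f[\|\hbar\|^2] = m \ge 1$, we have
\begin{equation}
\label{eq:leverage}
\|\phi\|^2 \le 1 + B \le 2B .
\end{equation}

\begin{assumption}[Residual tail]
\label{as:tail}
For some constant $\tau > 0$,
\[
\prob\bigl(|w_i\varepsilon(X_i)| > t \mid \F_{i-1}\bigr) \le 2e^{-t^2/(2\tau^2)} \qquad (t > 0,\ i \ge 1).
\]
\end{assumption}

\begin{theorem}[Concentration of the AISCV estimate]
\label{th:main}
Let Assumptions \ref{as:dom}, \ref{as:cv} and \ref{as:tail} be satisfied, let $\delta \in (0,1)$ and let $n \ge 8cB\log(8m/\delta)$. With probability at least $1-\delta$, the solution of \eqref{eq:AISCV} is unique and
\[
\left| I_n^{\mathrm{(aiscv)}}(g) - \int_{\reals^d} g(x) f(x)\,\diff x \right|
\le \tau\sqrt{\frac{12\log(8/\delta)}{n}} + 96\, cB\tau\,\frac{\log(8/\delta)}{n}.
\]
\end{theorem}

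\begin{remark}[Comparison with the original statement]
With the constants supplied by its proof, Theorem~1 of \cite{LPZS} requires $n \ge 72c^2B\log(10m/\delta)$ and bounds the error by
\[
6\tau\sqrt{\frac{\log(10/\delta)}{n}} + 144\,cB\tau\,\frac{\log(10m/\delta)}{n}.
\]
For all values of the parameters, Theorem~\ref{th:main} has a weaker condition on $n$ and a smaller bound.
\end{remark}

\begin{remark}[A smaller second term]
\label{rk:sharper}
If the variance of $u$ is taken into account, the factor $96\,cB$ in Theorem~\ref{th:main} can be replaced by $56\sqrt{cmB}$ (Appendix~\ref{app:sharper}). For independent sampling from $f$, where $c = 1$, this gives the second-order term of \cite[Theorem~1]{LPS} without its logarithmic dependence on $m$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The main difficulty in the theorem is to bound $\Gamma$ from below using only about $cB\log m$ particles. The usual route separates each new summand $D$ from the past at the cost of a factor $e^{-D}$, which calls for the Golden--Thompson inequality or Lieb's theorem. That factor is then bounded by an affine function of $D$, so its exact form does not matter. The larger factor $(I+D)^{-1}$ serves the same purpose and is much easier to obtain.

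The simplification does not enlarge the class of problems covered: the weights and the control variates must still be bounded. We have also chosen the constants to keep the calculations short, and we do not claim that they are optimal.

\begin{thebibliography}{99}

\bibitem{AW}
Ahlswede, R. and Winter, A. (2002).
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3):569--579.

\bibitem{Bourin}
Bourin, J.-C. (2004).
Convexity or concavity inequalities for Hermitian operators.
\emph{Mathematical Inequalities \& Applications}, 7(4):607--620. arXiv:math/0604201.

\bibitem{Jin}
Jin, C., Netrapalli, P., Ge, R., Kakade, S.~M., and Jordan, M.~I. (2019).
A short note on concentration inequalities for random vectors with subGaussian norm.
arXiv:1902.03736.

\bibitem{LPS}
Leluc, R., Portier, F., and Segers, J. (2021).
Control variate selection for Monte Carlo integration.
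\emph{Statistics and Computing}, 31:50. arXiv:1906.10920.

\bibitem{LPZS}
Leluc, R., Portier, F., Zhuman, A., and Segers, J. (2022).
A quadrature rule combining control variates and adaptive importance sampling.
\emph{Advances in Neural Information Processing Systems}, 35. arXiv:2205.11890.

\bibitem{Lieb}
Lieb, E.~H. (1973).
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Advances in Mathematics}, 11(3):267--288.

\bibitem{Mackey}
Mackey, L., Jordan, M.~I., Chen, R.~Y., Farrell, B., and Tropp, J.~A. (2014).
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{The Annals of Probability}, 42(3):906--945.

\bibitem{MN}
Migliorati, G. and Nobile, F. (2020).
Stable high-order randomized cubature formulae in arbitrary dimension.
arXiv:1812.07761, version of December 2020.

\bibitem{Oliveira}
Oliveira, R.~I. (2009).
Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges.
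arXiv:0911.0600.

\bibitem{Pinelis}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{The Annals of Probability}, 22(4):1679--1706. arXiv:1208.2200.

\bibitem{PD}
Portier, F. and Delyon, B. (2018).
Asymptotic optimality of adaptive importance sampling.
\emph{Advances in Neural Information Processing Systems}, 31.

\bibitem{PS}
Portier, F. and Segers, J. (2019).
Monte Carlo integration with a growing number of control variates.
\emph{Journal of Applied Probability}, 56(4):1168--1186.

\bibitem{Tropp11}
Tropp, J.~A. (2011).
User-friendly tail bounds for matrix martingales.
Technical Report 2011-01, Applied and Computational Mathematics, California Institute of Technology.

\bibitem{Tropp15}
Tropp, J.~A. (2015).
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230.

\end{thebibliography}

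\appendix

\section{Auxiliary results}
\label{app:aux}

\subsection{Lemmas on matrices}

We use one half of the min--max principle: if $M$ is symmetric and $y^\top M y \ge \gamma\|y\|^2$ on a subspace of dimension $k$, then the $k$-th largest eigenvalue of $M$ is at least $\gamma$.

\begin{lemma}[Trace inequality]
\label{lem:trace}
If $A$ and $D$ are symmetric $p \times p$ matrices and $D \succeq 0$, then
\[
\tr e^{-A-D} \le \tr\bigl[e^{-A}(I+D)^{-1}\bigr].
\]
\end{lemma}

\begin{proof}
Let $\mu_1 \le \cdots \le \mu_p$ be the eigenvalues of $A + D$, and let $V_k$ be spanned by orthonormal eigenvectors for $\mu_1,\ldots,\mu_k$. Applying $e^t \ge 1 + t$ to the eigenvalues of $\mu_k I - A$ gives
\[
e^{\mu_k} e^{-A} \succeq I + \mu_k I - A = (I + D) + (\mu_k I - A - D).
\]
The quadratic form of $\mu_k I - A - D$ is nonnegative on $V_k$, so
\[
x^\top e^{-A} x \ge e^{-\mu_k}\, x^\top (I+D) x \qquad (x \in V_k).
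\]
Substitute $x = Ry$ with $R = (I+D)^{-1/2}$, so that the right-hand side becomes $e^{-\mu_k}\|y\|^2$. By the min--max principle, the $k$-th largest eigenvalue of $Re^{-A}R$ is at least $e^{-\mu_k}$. Summing over $k$ gives $\tr e^{-A-D} \le \tr[Re^{-A}R] = \tr[e^{-A}R^2]$.
\end{proof}

\begin{lemma}[Smallest eigenvalue]
\label{lem:eigen}
Let $D_1,\ldots,D_n$ be symmetric $p \times p$ random matrices adapted to $(\F_i)$, with $0 \preceq D_i \preceq I$ and $\E[D_i \mid \F_{i-1}] = \rho I$ for a constant $\rho > 0$. Then
\[
\prob\bigl(\lambda_{\min}(D_1 + \cdots + D_n) \le n\rho/4\bigr) \le p\, e^{-n\rho/4}.
\]
\end{lemma}

\begin{proof}
Put $A_i = D_1 + \cdots + D_i$ and $A_0 = 0$. Since $1/(1+t) \le 1 - t/2$ on $[0,1]$, we have $(I+D_i)^{-1} \preceq I - D_i/2$. As $e^{-A_{i-1}}$ is positive definite and $\F_{i-1}$-measurable, Lemma~\ref{lem:trace} yields
\[
\E[\tr e^{-A_i} \mid \F_{i-1}] \le (1 - \rho/2) \tr e^{-A_{i-1}} .
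\]
Hence $\E[e^{-\lambda_{\min}(A_n)}] \le \E[\tr e^{-A_n}] \le p\,e^{-n\rho/2}$, and Markov's inequality gives the claim.
\end{proof}

\subsection{Inequality for martingale increments}

\begin{lemma}[Vector martingales]
\label{lem:vector}
Let $Z_1,\ldots,Z_n$ be random vectors in $\reals^p$ adapted to $(\F_i)$, with $\E[Z_i \mid \F_{i-1}] = 0$. Suppose that, for a constant $\sigma > 0$,
\begin{equation}
\label{eq:subG}
\prob(\|Z_i\| > t \mid \F_{i-1}) \le 2e^{-t^2/(2\sigma^2)} \qquad (t > 0,\ i = 1,\ldots,n).
\end{equation}
Then, for each $\ell > 0$, we have $\|n^{-1}\sum_{i=1}^n Z_i\| \le \sigma\sqrt{12\ell/n}$ with probability at least $1 - 2e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $x, z \in \reals^p$ have norms $a, b$, and write $x^\top z = \kappa ab$ with $|\kappa| \le 1$. Then
$\|x+z\|^2 = \frac{1+\kappa}{2}(a+b)^2 + \frac{1-\kappa}{2}(a-b)^2$.
The function $\cosh\sqrt{t} = \sum_{k \ge 0} t^k/(2k)!$ is convex on $[0,\infty)$, so
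\begin{equation}
\label{eq:cosh}
\cosh\|x+z\| \le \cosh a\cosh b + \kappa\sinh a\sinh b \le (e^b - b)\cosh a + \frac{\sinh a}{a}\, x^\top z .
\end{equation}
The second inequality is $\kappa \sinh a \le \cosh a$ multiplied by $\sinh b - b \ge 0$ and rearranged. The last term is read as zero if $a = 0$.

By scaling, assume $\sigma = 1$, and let $s > 0$. Using \eqref{eq:subG}, $e^{st} - 1 \le st\,e^{st}$ and $st \le 3s^2/2 + t^2/6$, we get
\begin{equation}
\label{eq:mgf}
\begin{split}
\E\bigl[e^{s\|Z_i\|} - s\|Z_i\| \bigm| \F_{i-1}\bigr]
&= 1 + \int_0^\infty s(e^{st} - 1)\,\prob(\|Z_i\| > t \mid \F_{i-1})\,\diff t \\
&\le 1 + 2s^2 e^{3s^2/2}\int_0^\infty t e^{-t^2/3}\,\diff t
= 1 + 3s^2e^{3s^2/2} \le e^{3s^2},
\end{split}
\end{equation}
where the last step is $y \le 2\sinh(y/2)$ with $y = 3s^2$.

Put $S_i = Z_1 + \cdots + Z_i$ and $S_0 = 0$, and apply \eqref{eq:cosh} with $x = sS_{i-1}$ and $z = sZ_i$. The term linear in $z$ has conditional mean zero, so \eqref{eq:mgf} and induction give $\E[\cosh(s\|S_n\|)] \le e^{3ns^2}$. By Markov's inequality, $\prob(\|S_n\| > t) \le 2e^{3ns^2 - st}$. Take $t = \sqrt{12n\ell}$ and $s = t/(6n)$.
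\end{proof}

\section{Proofs of the main results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
In the coordinates $\theta = (a - \alpha,\, G^{1/2}(b - \beta^*)) \in \reals^{m+1}$, the criterion in \eqref{eq:AISCV} equals $\sum_{i=1}^n w_i(\varepsilon_i - \theta^\top\phi_i)^2$. Its unique minimizer is $\Gamma^{-1}r$. Since $\phi_i^\top\first = 1$, we have $\first = \Gamma\first - u$. Therefore
\[
\hat\alpha_n - \alpha = \first^\top\Gamma^{-1}r = (\Gamma\first - u)^\top\Gamma^{-1}r = r_1 - u^\top\Gamma^{-1}r. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Put $\ell = \log(8/\delta)$ and $\eta = \sqrt{12\ell/n}$, so that $2e^{-\ell} = \delta/4$.

\medskip\noindent\textbf{Step 1: Four bounds, each failing with probability at most $\delta/4$.}
By \eqref{eq:unbiased} and \eqref{eq:orth}, conditionally on $\F_{i-1}$, the matrix $w_i\phi_i\phi_i^\top$ has mean $I$, while $w_i\varepsilon_i$, $w_i\varepsilon_i\phi_i$ and $w_i\phi_i - \first$ have mean zero.

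\smallskip\noindent\textbf{Bound 1:} $\lambda_{\min}(\Gamma) > 1/4$.
By \eqref{eq:leverage} and $w_i \le c$, Lemma~\ref{lem:eigen} applies to $D_i = w_i\phi_i\phi_i^\top/(2cB)$ with $\rho = 1/(2cB)$. The probability of failure is at most $(m+1)e^{-n/(8cB)} \le (m+1)\delta/(8m) \le \delta/4$.

\smallskip\noindent\textbf{Bound 2:} $|r_1| \le \tau\eta$.
By Assumption~\ref{as:tail}, Lemma~\ref{lem:vector} applies to $Z_i = w_i\varepsilon_i$ with $\sigma = \tau$.

\smallskip\noindent\textbf{Bound 3:} $\|r\| \le \tau\sqrt{2B}\,\eta$.
By Assumption~\ref{as:tail} and \eqref{eq:leverage}, Lemma~\ref{lem:vector} applies to $Z_i = w_i\varepsilon_i\phi_i$ with $\sigma = \tau\sqrt{2B}$.

\smallskip\noindent\textbf{Bound 4:} $\|u\| \le c\sqrt{2B}\,\eta$.
The vector $Z_i = w_i\phi_i - \first$ satisfies
\[
\|Z_i\|^2 = (w_i - 1)^2 + w_i^2\|\hbar(X_i)\|^2 \le c^2(1+B) \le 2c^2B .
\]
A vector of norm at most $\sigma$ satisfies \eqref{eq:subG}, because $2e^{-1/2} > 1$. So Lemma~\ref{lem:vector} applies with $\sigma = c\sqrt{2B}$.

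\medskip\noindent\textbf{Step 2: Conclusion.}
With probability at least $1 - \delta$, all four bounds hold. Then $\Gamma$ is invertible, and Proposition~\ref{prop:identity} gives uniqueness together with
\[
|\hat\alpha_n - \alpha| \le |r_1| + \frac{\|u\|\,\|r\|}{\lambda_{\min}(\Gamma)} \le \tau\eta + 8cB\tau\eta^2
= \tau\sqrt{\frac{12\ell}{n}} + 96\,cB\tau\,\frac{\ell}{n}. \qedhere
\]
\end{proof}

\subsection{Proof of Remark~\ref{rk:sharper}}
\label{app:sharper}

\begin{proof}
Only Bound~4 changes. The vector $Z_i = w_i\phi_i - \first$ satisfies
\[
\E[\|Z_i\|^2 \mid \F_{i-1}] \le \E[w_i^2\|\phi_i\|^2 \mid \F_{i-1}] \le c\,\E_f[\|\phi\|^2] = c(m+1) \le 2cm .
\]
Take $s = \sqrt{\ell/(2cmn)}$. The condition on $n$ gives $s^2\|Z_i\|^2 \le cB\ell/(mn) \le 1$. Since $e^b - b \le 1 + b^2$ on $[0,1]$, the left-hand side of \eqref{eq:mgf} is at most $1 + 2cms^2 \le e^{\ell/n}$. The induction based on \eqref{eq:cosh} now gives $\E[\cosh(sn\|u\|)] \le e^{\ell}$. By Markov's inequality, with probability at least $1 - 2e^{-\ell}$,
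\[
\|u\| \le \frac{2\ell}{sn} = \sqrt{\frac{8cm\ell}{n}} .
\]
The second term in Step~2 becomes $4\sqrt{192}\,\tau\sqrt{cmB}\,\ell/n$, and $4\sqrt{192} < 56$.
\end{proof}

\end{document}
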